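# A sharp stability condition for the training of Physics Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics Informed Neural Networks approximate solutions of partial differential equations by minimising a residual sampled at $N$ training points. If the residual is integrated exactly, the minimisers are known to converge whenever the networks approximate well. We determine how many random points are needed for this to remain true after training, for model elliptic and parabolic problems in any dimension $d\ge2$. For tanh networks with $D$ hidden layers, width $W$ and parameters bounded by $B$, let $S=(BW)^D$. For deep and sufficiently wide networks the threshold is $N=S^{2+o(1)}$, independently of $d$. Above it, the trained energies are coercive and the minimisers converge in the energy norm for every right-hand side in $L^2$. Below it, even when the points far outnumber the parameters, *every* sequence of minimisers is dense in the energy space for a generic right-hand side. If the weights are unrestricted, the same divergence occurs however fast $N$ grows.

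## 1. Introduction

### 1.1 PDEs, neural networks and training

This paper concerns linear elliptic and parabolic PDEs approximated by Physics Informed Neural Networks (PINNs) [20]. We study the method with the $L^2$ norm of the residual replaced by an average over finitely many points. Following Gazoulis, Gkanis and Makridakis [9], we call this quadrature step *training*.

In [9] stability is identified with coercivity and compactness of the loss, and convergence is derived from stability and approximation alone. Those authors stress that training is part of the scheme and can change its stability. They prove that implicit training in time is stable, and their experiments with explicit training point to a restriction of CFL type. They leave open the effect of training in all variables.

We show that the fully trained method has a stability condition of its own. An architecture has a finest length scale, essentially $h=1/S$, and up to lower order factors the condition is
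$$N h^2\gg1 .$$
The contributions are the following.

(i) The condition is sufficient, for $L^2$ data and without assumptions on the minimisers. For $d\ge3$ it asks for far fewer points than the $h^{-d}$ needed to resolve the networks.

(ii) The condition is necessary. When it fails, for generic data no choice among the minimisers converges. In particular the number of points must be exponential in the depth, even if all weights lie in $[-1,1]$.

(iii) For networks with unrestricted weights, which is the setting of [9], no number of points is sufficient.

The results concern the loss and its minimisers for a fixed set of points. We do not study the optimisation algorithm.

### 1.2 Model problems

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded convex domain. Let $L=-\Delta+c$, where $c\ge0$ is bounded and real analytic in $\Omega$; the case $c=0$ is allowed. We consider
$$Lu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1}$$
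and
$$u_t+Lu=f\ \text{ in }\Omega\times(0,T),\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(0)=0.\tag{2}$$
Both are written as $\mathscr Lu=f$ in $Q$, with variable $\bar x=x$ or $\bar x=(x,t)$. The Laplacian always acts on $x$.

For (1) let $X=H^1_0(\Omega)$ and $Y=H^2\cap H^1_0$. For (2) let
$$X=L^2(0,T;H^1_0),\qquad Y=\{v\in H^1(0,T;L^2)\cap L^2(0,T;H^2\cap H^1_0):v(0)=0\}.$$
The energy norm is $\|v\|_X=\|\nabla_xv\|_{L^2(Q)}$. By elliptic regularity [10] and maximal regularity, $\mathscr L:Y\to L^2(Q)$ is an isomorphism. Integration by parts gives
$$\|v\|_X^2\le\int_Qv\,\mathscr Lv,\qquad v\in Y.\tag{3}$$

### 1.3 Discrete spaces generated by neural networks

A *network* is a function
$$\Phi_\theta=C_{D+1}\circ\tanh\circ\, C_D\circ\dots\circ\tanh\circ\, C_1$$
with affine maps $C_j$ and $D\ge2$ hidden layers of width $W$. The vector $\theta\in\mathbb R^P$ collects all weights and biases, so $W\le P\le CDW^2$. We require $|\theta_i|\le B$, where $1\le B\le\infty$. For $B<\infty$ we put
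$$K=BW,\qquad S=K^D,\qquad\Lambda=\log S .$$

As in [9, Sections 3.1 and 4], we first impose the boundary conditions exactly. Boundary penalties are treated in Section 5. Let $\varphi_\Omega\in C^2(\overline\Omega)$ be positive and analytic in $\Omega$ and vanish on $\partial\Omega$. We assume that its products with polynomials are dense in $H^2\cap H^1_0$. Examples are $1-|x|^2$ on the unit ball and $\prod x_i(1-x_i)$ on the unit cube.

Put $\varphi=\varphi_\Omega$ for (1) and $\varphi=t\varphi_\Omega$ for (2). The products of $\varphi$ with polynomials are then dense in $Y$. The discrete space is
$$V=\{v_\theta=\varphi\,\Phi_\theta:\ |\theta_i|\le B\}\subset Y .$$
We consider a sequence of such spaces $V_\ell$ with $W_\ell\ge\ell$. The numbers $D$, $W$, $B$ and $N$ all depend on $\ell$, and this index is usually omitted. Constants $C$ do not depend on $\ell$.

### 1.4 Training and discrete minimisation

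Let $\xi_1,\xi_2,\dots$ be independent and uniformly distributed in $Q$. Write
$$\langle g\rangle=\frac1{|Q|}\int_Qg,\qquad\langle g\rangle_N=\frac1N\sum_{i=1}^Ng(\xi_i),\qquad\|g\|_N^2=\langle g^2\rangle_N .$$
The trained energy is
$$\mathcal E_\ell(v)=\|\mathscr Lv-f\|^2_{N_\ell},\qquad v\in V_\ell .$$

**Definition 1.** Let $\gamma_\ell\ge0$. A function $u_\ell\in V_\ell$ is a *$\gamma_\ell$-minimiser* if $\mathcal E_\ell(u_\ell)\le\inf_{V_\ell}\mathcal E_\ell+\gamma_\ell$.

Exact minimisers are $\gamma_\ell$-minimisers for every tolerance, and they exist when $B<\infty$.

## 2. Our results

#### *Energy stability.*

The energies are stable in the sense of [9] if [S1] sequences with bounded energy are bounded in a suitable norm, and [S2] sequences bounded in that norm are relatively compact in a weaker one. We use the norm of $X$. Property [S2] then holds, since $X$ embeds compactly in $L^2(\Omega)$ for (1) and in $H^{-1}(Q)$ for (2). We distinguish three regimes:
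$$
\begin{aligned}
&(\mathrm C_+)&& B<\infty,\qquad N\ge D^2(BW)^{2D+5};\\
&(\mathrm C_-)&& B<\infty,\qquad W\ge\Lambda^{20},\qquad 2P<N\le(BW/\Lambda^{20})^{2D-4};\\
&(\mathrm C_\infty)&& B=\infty,\qquad N>2P .
\end{aligned}
$$
Property [S1] holds under $(\mathrm C_+)$, by Proposition 8. In the other two regimes it fails for every $f$. Indeed, by Proposition 11, each element of $X$ is then a limit of trial functions whose energies tend to zero.

#### *Convergence and divergence of the minimisers.*

Instability alone would leave open the possibility that the actual minimisers converge. Our main result rules this out.

**Theorem 2.** *Consider problem (1) or (2).*

*(a) Suppose that $(\mathrm C_+)$ holds for all large $\ell$, and let $f\in L^2(Q)$. Then almost surely every sequence of $\gamma_\ell$-minimisers with $\gamma_\ell\to0$ converges to $u$ in $X$.*

*(b) Suppose that $(\mathrm C_-)$ or $(\mathrm C_\infty)$ holds for infinitely many $\ell$. Then there are tolerances $\gamma_\ell>0$ and a dense $G_\delta$ set $\mathcal G\subset L^2(Q)$ with the following property. For each $f\in\mathcal G$, almost surely every sequence of $\gamma_\ell$-minimisers is dense in $X$.*

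**Corollary 3 (The threshold).** *Let $B<\infty$, $N>2P$, $D\to\infty$ and $\Lambda=W^{o(1)}$. Put*
$$p=\liminf_{\ell\to\infty}\frac{\log N_\ell}{\log S_\ell}.$$
*If $p>2$, the conclusion of (a) holds. If $p<2$, the conclusion of (b) holds.*

This follows because the lower bound for $N$ in $(\mathrm C_+)$ and the upper bound in $(\mathrm C_-)$ are then both $S^{2+o(1)}$. For example, the method diverges for $B=1$, $D=\lceil\log W\rceil$ and $N=P^{100}$. Theorem 13 extends these results to the usual elliptic loss with a boundary penalty. It also shows that divergence occurs for generic $C^\infty$ data.

The exponent $2$ has a simple origin. Second derivatives of a network are at most about $S^2$, so a unit mass of $\Delta v$ occupies a volume of at least about $S^{-2}$. This volume is attained by logarithmic potentials of planes of codimension two, cut off at distance $1/S$. The main work is to build such potentials from tanh units with bounded weights. The construction must use nearly all the steepness of the architecture, while its error must be smaller than every power of $1/S$.

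We do not decide the case $p=2$, and at fixed depth a gap remains between $(\mathrm C_+)$ and $(\mathrm C_-)$. The set $\mathcal G$ and the tolerances depend on the architectures and on $(N_\ell)$. The exponent $20$ has not been optimised.

#### *Previous works.*

Convergence without training, and with training in time only, is proved in [9]; see also the survey [15]. Most results with full training assume or enforce additional control of the trial functions. This takes the form of Hölder or Besov bounds [21, 16, 4], compactness [17], or inverse inequalities [14]. Bounds or penalties on the weights are used in [6, 7], together with concentration of the squared residual. Since the residual can be of size $S^2$, a Hoeffding bound of this kind requires about $S^8$ points. Part (a) also uses a covering argument, but applies it to the energy inequality (3).

The closest negative result is due to Doumèche, Biau and Boyer [7]. For particular problems they construct minimising sequences whose exact loss blows up. Langer [12, 13] proves non-uniqueness of minimisers for sufficiently wide networks, and overfitting is documented experimentally in [2]. These works exhibit *some* bad approximations. Theorem 2(b) concerns *all* minimisers, so no rule for selecting among them restores convergence, and its range is matched by part (a). Sample sizes exponential in the depth also appear in [3], for the different problem of recovering ReLU networks in the uniform norm.

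Several ideas in the proof are classical. Concentrating sources on thin sets goes back to homogenisation in perforated domains [5], and Lemma 10 is in the spirit of Alberti's Lusin-type theorem [1]. We also use Maurey's sampling argument [19], the exponential accuracy of the trapezoidal rule [23], Sontag's identifiability theorem [22], and the Baire method for universal sequences [11].

## 3. Training above the threshold

In this section $B<\infty$ and $\ell$ is large.

### 3.1 Bounds and approximation

**Lemma 4.** *On $\overline Q$, and for $|\alpha|\le2$, every network satisfies*
$$|\Phi_\theta|\le2K,\qquad|\partial^\alpha_{\bar x}\Phi_\theta|\le CKS^2,\qquad|\partial_{\theta_i}\partial_{\bar x}^\alpha\Phi_\theta|\le CS^4 .$$

*Proof.* Consider derivatives of order $r$ in $(\bar x,\theta)$ that involve $\theta$ at most once. Let $A_j^r$ be their maximal modulus over the neurons of layer $j$. Each parameter enters only one layer, so $A^1_j\le CK^j$. For $r=2$, and then for $r=3$, the chain rule gives
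$$A^r_j\le KA^r_{j-1}+CK^{rj}.$$
Since $K\ge2$, it follows that $A^r_j\le CK^{rj}$. The output layer contributes one more factor $K\le S$. ∎

For $\kappa\ge2$ define the function $F$ by
$$y_1=\tanh(\kappa^{2-D}s),\qquad y_{j+1}=\tanh(\kappa y_j),\qquad F(s)=y_{D-1}.$$
It will serve as an activation function that admits very large inner weights.

**Lemma 5.** *The function $F$ is odd, increasing, and concave on $[0,\infty)$, with $F'(0)=1$. It is holomorphic with $|F|\le1$ on the strip $|\operatorname{Im}s|\le1/2$. Consequently, for all $\kappa$ and $D$,*
$$|F^{(r)}|\le2^rr!\ \text{ on }\mathbb R,\qquad F(1)\ge\tfrac1{16},\qquad F'(s)\le1/s\ \text{ for }s>0 .$$

*Proof.* The first assertions are immediate. For $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh z|\le1$ and $|\operatorname{Im}\tanh z|\le\tan|\operatorname{Im}z|$.

Put $t_j=\kappa^{j+1-D}/2$. We claim that the argument of the $j$-th tanh has imaginary part at most $t_j+t_j^2$ in modulus. This holds for $j=1$. For $j\le D-2$ we have $t_j\le1/4$, and so
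$$\kappa\tan(t_j+t_j^2)\le\kappa(t_j+2t_j^2)\le t_{j+1}+t_{j+1}^2 .$$
The claim follows. Since $t_{D-1}+t_{D-1}^2=3/4<\pi/4$, it gives the bound on the strip.

Cauchy's estimates bound the derivatives. In particular $F(1)\ge F(1/8)\ge1/8-4/64$. Finally, concavity gives $sF'(s)\le F(s)\le1$. ∎

Let $n=n_\ell$ satisfy $n\to\infty$ and $W/n\to\infty$. Put $M=\lfloor W/n\rfloor$ and $\kappa=BM$. We consider functions
$$\sum_j\beta_j\tanh\Big(\sum_ia_{ji}F(l_i(\bar x))\Big),\qquad l_i\text{ affine}.\tag{4}$$
The *length* of (4) is the larger of the numbers of indices $i$ and $j$. We call (4) *admissible* if $|\beta_j|,|a_{ji}|\le\kappa$ and the coefficients of the $l_i$ are bounded by $\kappa^{D-2}$. Additive constants, inside or outside the tanh, are produced by $l_i\equiv1$.

**Lemma 6.** *An admissible function of length $n'\le n$ is a network that occupies at most $n'M$ neurons in each layer. Every smooth $\psi$ is the limit, in each $C^r(\overline Q)$, of admissible functions $\psi_\ell$ of length at most $n/2$.*

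*Proof.* Use $M$ identical copies of each neuron. A weight of modulus at most $\kappa=BM$ can then be split into $M$ weights of modulus at most $B$. The first $D-1$ hidden layers compute the $F(l_i)$, and the last computes the outer tanh.

By [18, Theorem 4.1], finite sums $\sum\beta_j\tanh(w_j\cdot\bar x+b_j)$ approximate $\psi$ in $C^r(\overline Q)$. In such a sum replace each $\bar x_i$ by $F(\eta\bar x_i)/\eta$. By Lemma 5, the error tends to zero in $C^r$ as $\eta\to0$, uniformly in $\kappa$ and $D$. For a fixed sum and fixed $\eta$, the result is admissible of length at most $n/2$ once $\ell$ is large. A diagonal argument concludes the proof. ∎

### 3.2 Stability

Put
$$\varepsilon_\ell=\frac{K^2S^2P\log(SN)}N .$$
This expression decreases in $N$. Under $(\mathrm C_+)$ we therefore have $\varepsilon_\ell\le C(\log K)/K\to0$.

**Lemma 7.** *Let $g_\theta$, $\theta\in[-B,B]^P$, be functions with $0\le g_\theta\le C_1K^2S^2$ and $|g_\theta-g_{\theta'}|\le C_1S^7|\theta-\theta'|_1$. With probability at least $1-2e^{-P}$, for all $\theta$,*
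$$\langle g_\theta\rangle\le2\langle g_\theta\rangle_N+C\varepsilon_\ell,\qquad\langle g_\theta\rangle_N\le2\langle g_\theta\rangle+C\varepsilon_\ell .$$

*Proof.* If $0\le g\le A$, convexity gives $\langle e^{g/A}\rangle\le e^{2\langle g\rangle/A}$ and $\langle e^{-g/A}\rangle\le e^{-\langle g\rangle/(2A)}$. Hence each of the events
$$\langle g\rangle_N>2\langle g\rangle+s,\qquad\langle g\rangle_N<\tfrac12\langle g\rangle-s$$
has probability at most $e^{-Ns/A}$.

Take a grid of parameters with mesh $(PS^7N)^{-1}$. The logarithm of its cardinality is at most $CP\log(SN)$. A union bound with $A=C_1K^2S^2$ and $s=C\varepsilon_\ell$ proves the claim on the grid. Moving to the nearest grid point changes $g_\theta$ by at most $C_1/N$. ∎

**Proposition 8 (Stability).** *Fix $w\in Y\cap C^2(\overline Q)$. With probability at least $1-4e^{-P}$,*
$$\|v-w\|_X^2\le C_0\|\mathscr L(v-w)\|_N^2+C_w\varepsilon_\ell\qquad\text{for all }v\in V_\ell .\tag{5}$$
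*The constant $C_0$ depends only on $Q$.*

*Proof.* Let $e=v_\theta-w$. By Lemma 4, Lemma 7 applies to the families $|e\,\mathscr Le|$ and $e^2$. Using (3), the Cauchy–Schwarz inequality and Poincaré's inequality, we obtain
$$\|e\|_X^2\le|Q|\,\langle|e\,\mathscr Le|\rangle\le2|Q|\,\|\mathscr Le\|_N\|e\|_N+C_w\varepsilon_\ell,$$
$$\|e\|_N^2\le C\|e\|_X^2+C_w\varepsilon_\ell .$$
Young's inequality gives (5). ∎

Since $P_\ell\ge\ell$, almost surely (5) holds for all large $\ell$. Under $(\mathrm C_+)$, the choice $w=0$ gives [S1], because $\|f\|_N$ is almost surely bounded. If $u\in C^2(\overline Q)$, the choice $w=u$ gives the a posteriori estimate $\|v-u\|_X^2\le C_0\mathcal E_\ell(v)+C\varepsilon_\ell$ for every $v\in V_\ell$.

### 3.3 Convergence of the minimisers

*Proof of Theorem 2(a).* Consider the countably many functions $w=\varphi\psi$, where $\psi$ is a polynomial with rational coefficients. Almost surely, for each of them, (5) holds for large $\ell$ and
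$$\|\mathscr Lw-f\|_N\to\delta_w:=\langle|\mathscr Lw-f|^2\rangle^{1/2}.$$
Lemma 6, with $n=\lfloor\sqrt W\rfloor$, gives $\varphi\psi_\ell\in V_\ell$ with $\mathscr L(\varphi\psi_\ell)\to\mathscr Lw$ uniformly. Hence $\limsup\mathcal E_\ell(u_\ell)\le\delta_w^2$, and so
$$\limsup\|\mathscr L(u_\ell-w)\|_N\le2\delta_w .$$
By (3) we also have $\|w-u\|_X\le C\delta_w$. Together with (5) this yields $\limsup\|u_\ell-u\|_X\le C\delta_w$, with $C$ independent of $w$. By density in $Y$, the number $\delta_w$ can be made arbitrarily small. ∎

## 4. Training below the threshold

Passing to a subsequence, we assume that one of $(\mathrm C_-)$ and $(\mathrm C_\infty)$ holds for all $\ell$.

### 4.1 Networks with a logarithmic singularity

Assume $(\mathrm C_-)$, which forces $D\ge3$. In (4) take $n=\lfloor\Lambda^{13}\rfloor$. Then
$$\kappa\ge\frac K{2\Lambda^{13}}\ge\frac{\Lambda^7}2 .\tag{6}$$
We call a sequence of functions *negligible* on given sets if the functions and each of their derivatives are uniformly $O(S^{-r})$ there, for every $r$. A bound $O(e^{-c_0\Lambda^2})$ with $c_0>0$ is sufficient. Negligibility is preserved by multiplication by powers of $S$, and by dilation of the variable by a factor at most $S$.

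**Lemma 9.** *Fix $\rho\ge1$. For large $\ell$ there are a radius $h$ with $1/S\le h\le C\Lambda\kappa^{2-D}$ and a function $\Gamma$ on $\mathbb R^2$ with the following properties.*

*(a) $\Gamma(y)+\log|y|$ is negligible on $h\le|y|\le\rho$.*

*(b) $|\Gamma|+h|\nabla\Gamma|\le C\Lambda^2$ on $|y|\le h$.*

*(c) $\Gamma$ has the form (4), with length at most $C\Lambda^7$ and $|\beta_j|,|a_{ji}|\le C\Lambda^2$. Its affine functions are of the form $k\cdot y\pm1$ with $|k|\le\kappa^{D-2}/\Lambda$.*

*Proof.* Put $\lambda=\lceil\Lambda^2\rceil$.

*Step 1: an almost radial cut-off.* Let
$$b(s)=\frac{F(s+1)-F(s-1)}{2F(1)} .$$
By Lemma 5, $b$ is holomorphic and bounded by $16$ on $|\operatorname{Im}s|\le1/2$. On the real line, $b(0)=1$ and $0\le b(s)\le32/|s|$. With $e_i=(\cos\frac{2\pi i}\lambda,\sin\frac{2\pi i}\lambda)$ define
$$R_\lambda(y)=\frac1\lambda\sum_{i=1}^\lambda b(e_i\cdot y),\qquad R(r)=\frac1{2\pi}\int_0^{2\pi}b(r\cos\vartheta)\,d\vartheta .$$
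Each derivative of $R_\lambda(y)$ and of $R(|y|)$ is bounded on $\mathbb R^2$, uniformly in $\ell$.

The proportion of indices with $|e_i\cdot y|\le\eta|y|$ is at most $\eta+2/\lambda$. Therefore
$$R_\lambda(y)\le16(\eta+2/\lambda)+\frac{32}{\eta|y|},$$
and the same bound holds for $R(|y|)$. So there are absolute constants $0<r_0<1<r_1$ such that, for large $\ell$,
$$R_\lambda(y),\,R(|y|)\ge\tfrac34\ \text{ if }|y|\le r_0,\qquad R_\lambda(y),\,R(|y|)\le\tfrac14\ \text{ if }|y|\ge r_1 .\tag{7}$$

Now $R_\lambda(y)$ is the trapezoidal rule for the mean of $\vartheta\mapsto b(y_1\cos\vartheta+y_2\sin\vartheta)$, and this mean is $R(|y|)$. For a $2\pi$-periodic function that is holomorphic and bounded by $A$ on $|\operatorname{Im}\vartheta|<a$, the error of this rule is at most $2A/(e^{a\lambda}-1)$ [23]. For $|y|\le r_1$ this applies to the integrand and to its $y$-derivatives, with an absolute $a$. Hence $R_\lambda(y)-R(|y|)$ is negligible on $|y|\le r_1$.

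Let
$$\chi(s)=\tfrac12+\tfrac12\tanh\big(\lambda(s-\tfrac12)\big),\qquad\Psi=\chi\circ R_\lambda .$$
We have $\chi^{(\nu)}=O(\lambda^\nu)$ everywhere, and $\chi^{(\nu)}(s)=O(\lambda^\nu e^{-\lambda/2})$ for $s\le1/4$. In view of (7),
$$\Psi(y)-\chi(R(|y|))\quad\text{is negligible on }\mathbb R^2 .\tag{8}$$

*Step 2: summation over scales.* Put $\tau=\lambda^{-2}$, $k_0=r_0/(3\rho)$ and $k_j=k_0e^{j\tau}$. Let $J$ be the last index with $k_J\le\kappa^{D-2}/\Lambda$, so that $\tau J\le C\Lambda$. Set
$$h=3r_1/k_J,\qquad\Gamma_0(y)=\tau\sum_{j=0}^J\Psi(k_jy).$$
By (8), $\Gamma_0(y)$ differs negligibly from $G(\sigma)$, where $\sigma=\log(k_0|y|)$ and
$$G(\sigma)=\tau\sum_{j=0}^Jg(\sigma+j\tau),\qquad g(s)=\chi(R(e^s)).$$
Let $s_0=\log r_0$ and $s_1=\log r_1$. For $h\le|y|\le\rho$ we have $\sigma<s_0-1$ and $\sigma+J\tau>s_1+1$. We show that $G'+1$ is negligible for these $\sigma$.

The function $R$ is holomorphic and bounded on $|\operatorname{Im}r|\le1/2$. Take $a=c_0/\lambda$ with a small absolute constant $c_0$. On the rectangle $[s_0-1,s_1+1]+i[-2a,2a]$ we then have
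$$|R(e^s)-R(e^{\operatorname{Re}s})|\le\pi/(4\lambda).$$
So $g$ is holomorphic and bounded by $1$ there. By (7), $g-1=O(e^{-\lambda/2})$ on the part where $\operatorname{Re}s\le s_0$, and $g=O(e^{-\lambda/2})$ on the part where $\operatorname{Re}s\ge s_1$.

Choose points $s_-$ and $s_+$ midway between consecutive nodes $\sigma+j\tau$, within distance $\tau$ of $s_0-\frac12$ and $s_1+\frac12$ respectively. Let $\mathcal R=[s_-,s_+]+i[-a,a]$ and fix $\nu\ge1$. By Cauchy's estimates, $g^{(\nu)}$ is $O(\lambda^\nu)$ on $\mathcal R$ and $O(\lambda^\nu e^{-\lambda/2})$ on its vertical sides. The residue theorem gives
$$\tau\!\!\sum_{s_-<\sigma+j\tau<s_+}\!\!g^{(\nu)}(\sigma+j\tau)-\int_{s_-}^{s_+}g^{(\nu)}=\oint_{\partial\mathcal R}g^{(\nu)}(s)\Big[\frac1{2i}\cot\frac{\pi(s-\sigma)}\tau+\frac{\operatorname{sgn}\operatorname{Im}s}2\Big]ds .$$
The bracket has modulus at most $1/2$ on the vertical sides and at most $(e^{2\pi a/\tau}-1)^{-1}$ on the horizontal ones. Since $a/\tau=c_0\lambda$, the right-hand side is exponentially small in $\lambda$.

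At the remaining nodes $s$ we have $e^s\le\rho S$, so (7) gives $g^{(\nu)}(s)=O(S^\nu\lambda^\nu e^{-\lambda/2})$. Finally, up to an exponentially small error, $\int_{s_-}^{s_+}g^{(\nu)}$ equals $-1$ for $\nu=1$ and $0$ for $\nu\ge2$. Thus $G'+1$ is negligible.

It follows that $\Gamma_0(y)+\log|y|-C_\ell$ is negligible on $h\le|y|\le\rho$, for some number $C_\ell$. Since $0\le\Gamma_0\le\tau(J+1)$, evaluation at $|y|=\rho$ gives $|C_\ell|\le C\Lambda$. The function $\Gamma=\Gamma_0-C_\ell$ satisfies (a).

*Step 3: the remaining bounds.* Everywhere,
$$|\nabla\Gamma|\le C\lambda\tau\sum_jk_j\le C\lambda/h .$$
Together with (a) on the circle $|y|=h$, this gives (b). The function $\Gamma$ uses $2\lambda(J+1)+1\le C\Lambda^7$ affine functions. The bounds on its coefficients follow from $F(1)\ge1/16$. This proves (c). ∎

### 4.2 Recovery sequences

**Lemma 10.** *For all polynomials $z$ and $\zeta$ in $\bar x$ there are networks $\Phi_\ell$ and sets $E_\ell\subset Q$ such that*
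$$\Phi_\ell\to z\ \text{ in }H^1(Q),\qquad\sup_{Q\setminus E_\ell}|\Delta\Phi_\ell-\zeta|\to0,\qquad N_\ell|E_\ell|\to0 .$$

*Proof.* Choose a polynomial $\psi$ with $\Delta\psi=\zeta$. By Lemma 6 it is a $C^2$ limit of networks that occupy at most half of each layer. (If $B=\infty$, apply that lemma with $B=1$ and $n=\lfloor\sqrt W\rfloor$.)

The polynomial $z-\psi$ is a finite sum of terms $q(\omega\cdot x+\mu t)$, where $q$ is a polynomial of one variable and $|\omega|=1$. The term $\mu t$ is absent in the elliptic case. It therefore suffices to treat one such term, with $\zeta=0$, using $o(W)$ neurons per layer.

*Case $(\mathrm C_-)$.* Since $d\ge2$, there is a unit vector $\omega'\perp\omega$. Put
$$A\bar x=(\omega\cdot x+\mu t,\ \omega'\cdot x).$$
Then $\Delta(U\circ A)=(\Delta U)\circ A$ for functions $U$ on $\mathbb R^2$. On $Q$, our term equals $U\circ A$ for some $U\in C_c^\infty(\mathbb R^2)$, which we may assume is not zero.

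Let $m=-\Delta U/(2\pi)$, so that $U=(-\log|\cdot|)*m$. Let $\mathbb D$ be a disc of diameter $\rho\ge1$ containing $A(Q)$ and the support of $m$. Take $\Gamma$ from Lemma 9. By (6) we have $\Lambda^2h\to0$. Hence (a) and (b) of that lemma give
$$\|\Gamma+\log|\cdot|\,\|_{W^{1,1}(|y|<\rho)}\to0,\qquad\|\Gamma\|^2_{H^1(|y|<\rho)}\le C\Lambda^4 .$$
The first relation implies $\Gamma*m\to U$ in $H^1(\mathbb D)$.

Draw $I=\lceil\Lambda^5\rceil$ independent points $y_i$ with density $|m|/\|m\|_{L^1}$, and put
$$U_\ell=\frac{\|m\|_{L^1}}I\sum_{i=1}^I\operatorname{sgn}m(y_i)\,\Gamma(\cdot-y_i).$$
In the Hilbert space $H^1(\mathbb D)$ this random function has mean $\Gamma*m$ and variance at most $C\Lambda^4/I$. So we can fix the points in such a way that $U_\ell\to U$ in $H^1(\mathbb D)$. Then $U_\ell\circ A\to U\circ A$ in $H^1(Q)$.

By Lemma 9(c) and (6), the function $U_\ell\circ A$ is admissible for large $\ell$, with length at most $C\Lambda^{12}=o(n)$. By Lemma 9(a), its Laplacian tends to zero uniformly outside
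$$E_\ell=\{\bar x\in Q:\ |A\bar x-y_i|<h\text{ for some }i\}.$$
Finally, $|E_\ell|\le CIh^2\le C\Lambda^7\kappa^{4-2D}$. Conditions $(\mathrm C_-)$ and (6) give $N\le(2\kappa/\Lambda^7)^{2D-4}$. Since $2D-4\ge2$, we conclude that $N|E_\ell|\le C\Lambda^{-7}$.

*Case $(\mathrm C_\infty)$.* Approximate $q$ in $H^1$, on the relevant interval, by a piecewise linear function $a_0+\sum a_i|s-s_i|$. As $k\to\infty$, the function $s\tanh(ks)$ tends to $|s|$ in $H^1_{\rm loc}$. Its second derivative tends to zero uniformly outside each neighbourhood of $0$.

This function is a $C^2_{\rm loc}$ limit of networks with at most four neurons per layer, for any $D\ge2$. Indeed, as $\eta\to0$ we have $\tanh(\eta s)/\eta\to s$ and
$$\frac{\sum_\pm\big[\tanh(1\pm\eta(s+s'))-\tanh(1\pm\eta(s-s'))\big]}{4\eta^2\tanh''(1)}\to ss' .$$
The first layer thus supplies $s$ and $\tanh(ks)$, the second multiplies them, and the others pass the result on.

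The width required depends only on the number of knots $s_i$. Let $E_\ell$ be a union of slabs around the hyperplanes $\omega\cdot x+\mu t=s_i$, so thin that $N_\ell|E_\ell|\le1/\ell$. Then choose $k$ large and $\eta$ small. Letting the number of knots grow slowly with $\ell$ completes the proof. ∎

**Proposition 11 (Loss of stability).** *For every $z\in X$ and every $f\in L^2(Q)$ there are $v_\ell\in V_\ell$ and sets $E_\ell\subset Q$ such that*
$$v_\ell\to z\ \text{ in }X,\qquad\|\mathscr Lv_\ell-f\|_{L^2(Q\setminus E_\ell)}\to0,\qquad N_\ell|E_\ell|\to0 .$$
*In particular $\mathcal E_\ell(v_\ell)\to0$ in probability.*

*Proof.* We can write $\mathscr L(\varphi\Phi)=-\varphi\Delta\Phi+\mathscr B\Phi$, where $\mathscr B$ is a first order operator with bounded coefficients. Apply Lemma 10 to polynomials $z_0$ and $\zeta$, and take $v_\ell=\varphi\Phi_\ell$. This proves the first assertion for the pairs
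$$(z,f)=(\varphi z_0,\ -\varphi\zeta+\mathscr Bz_0).$$
The functions $\varphi z_0$ are dense in $X$, and the functions $\varphi\zeta$ are dense in $L^2(Q)$. So these pairs are dense in $X\times L^2(Q)$, and a diagonal argument gives the general case.

With probability tending to one, no training point lies in $E_\ell$. The last assertion now follows from Markov's inequality. ∎

### 4.3 Identification of a network by its samples

To turn recovery sequences into minimisers, we show that a trial function is stably determined by the sampled values of $\mathscr Lv$.

**Lemma 12.** *Fix $\ell$ with $N>2P$. The following holds for every $\theta\in[-B,B]^P$ if $B<\infty$, and for almost every $\theta\in\mathbb R^P$ if $B=\infty$. For each $\delta>0$ there is $\eta>0$ such that, with probability at least $1-\delta$,*
$$v\in V_\ell,\quad\|\mathscr L(v-v_\theta)\|_N<\eta\quad\Longrightarrow\quad\|v-v_\theta\|_X\le\delta .\tag{9}$$

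*Proof.* Let $\mathcal T(\theta)=(\mathscr Lv_\theta(\xi_i))_{i\le N}$.

*Step 1: almost surely, for all $\theta$ and $\theta'$, the equality $\mathcal T(\theta)=\mathcal T(\theta')$ implies $v_\theta=v_{\theta'}$.* This is an instance of Sontag's theorem [22], and we include a proof.

Put $G(\theta,\theta',\cdot)=\mathscr L(v_\theta-v_{\theta'})$. If $v_\theta\ne v_{\theta'}$, then by (3) this analytic function does not vanish identically on the connected set $Q$. So its zeros have finite order. If it vanishes at all the $\xi_i$, there are multi-indices $\alpha_i$ and directions $j_i$ with
$$\partial^{\alpha_i}G(\theta,\theta',\xi_i)=0,\qquad\partial_{j_i}\partial^{\alpha_i}G(\theta,\theta',\xi_i)\ne0,\qquad i=1,\dots,N .$$
For each of the countably many choices of $(\alpha_i,j_i)$, these conditions define a submanifold of $\mathbb R^{2P}\times Q^N$ of codimension $N$. Since $N>2P$, its dimension is less than that of $Q^N$. Its projection to $Q^N$ is therefore a null set.

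*Step 2: bounded parameters.* On the range $Z$ of $\mathcal T$ define
$$m(y)=\min\{|\theta'|:\mathcal T(\theta')=y\}.$$
We claim that, for $\theta$ as in the statement, almost surely $m$ is bounded near $\mathcal T(\theta)$. This is trivial for $B<\infty$.

Let $B=\infty$ and fix the training points. The map $\mathcal T$ is analytic. It is also definable in the real field with exponentiation, which is o-minimal [24]. Let $r$ be its maximal rank. Then $\dim Z=r$, and by analyticity the image of every nonempty open set contains an $r$-dimensional manifold.

We use the fact that $\dim(\overline A\setminus A)<\dim A$ for every nonempty definable set $A$ [8, Chapter 4, Theorem 1.8]. Take for $A$ the graph of $1/(1+m)$. If $m$ is unbounded near $y\in Z$, then $(y,0)\in\overline A\setminus A$. So these $y$ form a definable set $Z_0$ of dimension less than $r$.

Consequently $\mathcal T^{-1}(Z_0)$ has empty interior, and being definable it is a null set. It is defined by a single formula in $\theta$, the $\xi_i$, and the values at the $\xi_i$ of $c$, $\varphi$ and the derivatives of $\varphi$. It is therefore jointly Borel in $\theta$ and the training points. Fubini's theorem proves the claim.

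*Step 3.* Fix training points for which Steps 1 and 2 apply, and suppose that $\mathcal T(\theta_k)\to\mathcal T(\theta)$. By these steps we may replace $(\theta_k)$ by a bounded sequence without changing the functions $v_{\theta_k}$. Each limit point $\theta'$ satisfies $\mathcal T(\theta')=\mathcal T(\theta)$, and hence $v_{\theta'}=v_\theta$. Thus $v_{\theta_k}\to v_\theta$ in $X$.

So almost surely (9) holds for some $\eta>0$. The events (9) increase as $\eta\downarrow0$, and the lemma follows. ∎

### 4.4 Divergence of the minimisers

*Proof of Theorem 2(b).* Let $(z_k,f_k)$ be a dense sequence in $X\times L^2(Q)$. By Proposition 11 we can choose levels $\ell_1<\ell_2<\cdots$, functions $v_k\in V_{\ell_k}$ and sets $E_k$ with
$$\|v_k-z_k\|_X<2^{-k},\qquad\|\mathscr Lv_k-f_k\|_{L^2(Q\setminus E_k)}<2^{-k},\qquad N_{\ell_k}|E_k|<2^{-k}|Q| .$$
These inequalities persist under small changes of the parameters of $v_k$. So we may assume that Lemma 12 applies to $v_k$. Let $\eta_k$ be the number it gives for $\delta=2^{-k}$.

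Define $\tilde f_k=\mathscr Lv_k$ outside $E_k$, and $\tilde f_k=f_k$ on $E_k$. Put
$$\mathcal U_k=\{f:\ \langle|f-\tilde f_k|^2\rangle<2^{-k}\eta_k^2/16\},\qquad\gamma_{\ell_k}=\eta_k^2/16 .$$
The other tolerances are arbitrary.

Let $f\in\mathcal U_k$. At level $\ell_k$, each of the following events has probability at least $1-2^{-k}$:

- no training point lies in $E_k$;
- $\|f-\tilde f_k\|_N\le\eta_k/4$;
- implication (9) holds for $v_k$.

When all three occur, $\mathcal E_{\ell_k}(v_k)\le\eta_k^2/16$. Every $\gamma_{\ell_k}$-minimiser $u_{\ell_k}$ then has energy at most $\eta_k^2/8$, so
$$\|\mathscr L(u_{\ell_k}-v_k)\|_N\le(1+\sqrt2)\,\eta_k/4<\eta_k .$$
By (9),
$$\|u_{\ell_k}-z_k\|_X\le2^{1-k}.\tag{10}$$

Every tail of the sequence $(z_k,\tilde f_k)$ is dense in $X\times L^2(Q)$. Hence, for each nonempty open set $O\subset X$ and each $j$, the open set
$$\bigcup\{\mathcal U_k:\ k\ge j,\ z_k\in O\}$$
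is dense in $L^2(Q)$. Let $\mathcal G$ be the intersection of these sets over all $j$ and over all $O$ in a countable base of $X$. By Baire's theorem it is a dense $G_\delta$ set.

Fix $f\in\mathcal G$, and consider the indices $k$ with $f\in\mathcal U_k$. The corresponding points $z_k$ visit every $O$ infinitely often. By the Borel–Cantelli lemma, almost surely (10) holds for all but finitely many of these indices, simultaneously for all $\gamma_{\ell_k}$-minimisers. Every sequence of $\gamma_\ell$-minimisers is therefore dense in $X$. ∎

## 5. Weakly imposed boundary conditions

We turn to the problem
$$Lu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega,$$
with $(f,g)\in L^2(\Omega)\times L^2(\partial\Omega)$. Its solution is defined by transposition and depends continuously on the data in $L^2(\Omega)$.

Assume that, up to a null set, $\partial\Omega$ is a finite union of connected analytic hypersurfaces, which we call faces. Balls and convex polytopes are examples. Draw $N$ further independent uniform points on each face, and let $\|\cdot\|_{\partial,N}^2$ be the sum of the corresponding mean squares. We minimise
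$$\|L\Phi-f\|_N^2+\|\Phi-g\|_{\partial,N}^2\tag{11}$$
over the networks $\Phi$ themselves.

**Theorem 13.** *Theorem 2 and Corollary 3 hold for the loss (11), with $L^2(\Omega)$ in place of $X$ and with data in $L^2(\Omega)\times L^2(\partial\Omega)$.*

*Suppose moreover that $\Omega$ is a disc in $\mathbb R^2$, that $L=-\Delta$, and that $(\mathrm C_-)$ holds for infinitely many $\ell$. Then the divergence also occurs for a dense $G_\delta$ set of data in $C^\infty(\overline\Omega)\times C^\infty(\partial\Omega)$.*

*Proof. Convergence.* For a polynomial $w$ put $e=\Phi_\theta-w$, and let $e^*\in Y$ solve $Le^*=e$. Then $\|e^*\|_{H^2}\le C\|e\|_{L^2}$, and Green's formula gives
$$\|e\|^2_{L^2}=\int_\Omega e^*Le-\int_{\partial\Omega}e\,\partial_\nu e^* .$$
By the maximum principle, the map $e\mapsto e^*$ is bounded on $L^\infty$. So Lemma 7 applies to $|e^*Le|$ and $(e^*)^2$. With the same proof it applies to $e^2$ on each face. Arguing as in Proposition 8, we obtain
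$$\|e\|_{L^2}^2\le C_0\big(\|Le\|_N^2+\|e\|^2_{\partial,N}\big)+C_w\varepsilon_\ell,$$
with $C_0$ independent of $w$.

The pairs $(Lw,w|_{\partial\Omega})$ are dense in the data space, because solutions with polynomial $g$ lie in $H^2(\Omega)$. The argument of Section 3.3 now applies.

*Divergence.* Apply Step 1 of Lemma 12 in $\Omega$ and, in analytic charts, on each face. Almost surely, two networks with the same sampled values have the same $L\Phi$ and the same trace, and hence coincide. Steps 2 and 3 are unchanged.

The networks of Lemma 10 converge in $H^1(\Omega)$, so their traces converge in $L^2(\partial\Omega)$. As $z$ and $\zeta$ range over the polynomials, the triples
$$(z,\ -\zeta+cz,\ z|_{\partial\Omega})$$
are dense in $L^2(\Omega)\times L^2(\Omega)\times L^2(\partial\Omega)$. The proof in Section 4.4 therefore applies, with the balls $\mathcal U_k$ centred at $(\tilde f_k,v_k|_{\partial\Omega})$.

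*Smooth data.* The sets $\mathcal U_k$ are also open in the $C^\infty$ topology. It thus suffices to choose their centres smooth, and close in that topology to prescribed smooth data $(f,g)$.

Let $u$ be the solution for these data, and let $\mathsf G$ be the Green function of the disc. The finite sums
$$z=u+2\pi\sum_ia_i\,\mathsf G(\cdot,y_i),\qquad y_i\in\Omega,$$
are dense in $L^2(\Omega)$, since a function with vanishing Green potential is zero. Write $z=\psi-\sum a_i\log|\cdot-y_i|$, where $\psi\in C^\infty(\overline\Omega)$ and $-\Delta\psi=f$. With Lemmas 6 and 9, form the networks
$$\Phi_\ell=\psi_\ell+\sum_ia_i\Gamma(\cdot-y_i).$$
Then $\Phi_\ell\to z$ in $L^2(\Omega)$ and $\Phi_\ell|_{\partial\Omega}\to g$ in $C^\infty(\partial\Omega)$.

Let $E_\ell$ be the union of the discs of radius $2h$ around the $y_i$, so that $N|E_\ell|\to0$. Let $\chi_\ell$ be a smooth cut-off that equals $1$ outside $E_\ell$ and vanishes on the discs of radius $h$. We choose it with derivatives of order $r$ bounded by $C_rh^{-r}\le C_rS^r$. Put
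$$\tilde f_\ell=-\Delta\psi_\ell-\chi_\ell\sum_ia_i\Delta\Gamma(\cdot-y_i).$$
This function equals $-\Delta\Phi_\ell$ outside $E_\ell$. By Lemma 9(a) it converges to $f$ in $C^\infty(\overline\Omega)$. The pairs $(\tilde f_\ell,\Phi_\ell|_{\partial\Omega})$ are the required centres, and Section 4.4 applies in the Fréchet space of smooth data. ∎
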